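# Learning to Cluster Autonomous Entities: When Overrides Depend on the Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

In autonomy-aware clustering, an entity may ignore the cluster prescribed to it. The hardest case arises when the override probabilities are unknown and change with the positions of all $K$ centers. We study how many trials this case requires. We grade autonomy by the number $h$ of centers that an entity inspects, through successive softmax draws based on squared distances, before deciding by a hidden rule.

For data in the unit ball and fixed additive accuracy, we give a nonadaptive design that competes with the best layout in that ball using $K^{O(\sqrt{hK})}$ trials. This holds for any number of entities, provided that the dimension and the sharpness (inverse temperature) of the rule are at most polynomial in $K$. The design may park centers outside the ball.

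When the allowed sharpness is at least $K$, every adaptive method needs $K^{\Omega(\sqrt{hK})}$ trials in the worst case. The lower bound also holds for constant-factor approximation on two entities that almost always comply. Logarithmic sharpness already forces $\exp(\Omega(\sqrt{hK}))$ trials, whereas polynomially many suffice at fixed sharpness and fixed $h$. All bounds count trials, not computation.

## 1 Introduction

Clustering is often a way to allocate resources. A planner places $K$ centers and tells each entity which one to use. Srivastava, Basiri and Salapaka (2025) introduced *autonomy-aware clustering* to describe entities that need not obey. Entity $i$ has features $x_i$ and weight $\rho(i)$. When it is prescribed cluster $j$ under the layout $Y=(y_1,\dots,y_K)$, it joins cluster $k$ with probability $p(k|j,i;Y)$. With the best prescription for each entity, the planner's problem is

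$$
\min_Y\; D(Y):=\sum_{i=1}^N\rho(i)\min_{1\le j\le K}\sum_{k=1}^K p(k|j,i;Y)\,\|x_i-y_k\|^2. \tag{P1}
$$

Their most general setting allows $p$ to be unknown and to depend on the whole layout. In decentralized sensing, for example, moving one receiver can change where many sensors send their data. They propose reinforcement learning with an attention network and report small gaps in simulations. Their theorems concern known probabilities that do not depend on $Y$. This leaves open the question behind their learning method: *how much experimentation does it take to cluster well under hidden, center-dependent autonomy?*

The answer must depend on how complicated the entities are. We measure this by counting *glimpses*. In one glimpse, an entity draws a center from a softmax distribution, inspects it, and updates a private state. After $h$ glimpses it selects a cluster, and the planner sees only this selection. Fixed overrides need no glimpse, and the model simulated by Srivastava et al. needs one. With $K$ glimpses an entity can inspect every center.

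There are two natural guesses for the number of trials. An entity sees only $h$ centers, which suggests $K^{O(h)}$. Every center competes for each glimpse, which suggests a number exponential in $K$. For sharp softmax draws, both guesses fail when $h$ is much smaller than $K$. At fixed accuracy, polynomial dimension, and sharpness between $K$ and a polynomial in $K$, we prove that the answer is

$$
K^{\Theta(\sqrt{hK})}\qquad\text{for every }1\le h\le K.
$$

The upper bound comes from an extrapolation formula. The planner parks all but $O(\sqrt{hK})$ centers at a distant point and records the decisions. One fixed linear combination of these records predicts behavior under the full layout, for every $h$-glimpse rule at once.

The lower bound comes from an entity with two hidden modes of behavior. Their effects cancel almost exactly, except on layouts that the planner cannot find quickly. It applies to every adaptive learner, including reinforcement learning with any function approximator.

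Temperature changes the answer. For fixed $h$ and sufficiently large fixed sharpness $\Lambda$, the number of trials is polynomial in $K$, with exponent $h\,e^{\Theta(\Lambda)}$. Model-free learning therefore has a polynomial guarantee for entities that draw their glimpses noisily. The guarantee is lost by the time $\Lambda$ reaches $\log K$.

## 2 Related Work

When $p$ depends on neither the entity nor the layout, (P1) is vector quantization for a noisy channel (Farvardin, 1990), to which Miller and Rose (1994) applied deterministic annealing. Dependence on $Y$ makes the problem performative in the sense of Perdomo et al. (2020). General methods for global performative optimization (Jagadeesan et al., 2022) have worst-case costs exponential in the number of decision variables, here $Kd$.

The closest earlier result concerns discrete choice. Chierichetti et al. (2024) showed that slates of size $\Theta(\sqrt K)$ are necessary and sufficient to approximately determine a random utility model on $K$ items. They also derived learning algorithms with exponent $\widetilde O(\sqrt K)$. Predicting large choice sets from small ones through low-degree polynomials is their idea, and it has roots in approximate inclusion–exclusion (Linial and Nisan, 1990). Parametric models are much easier. See Chierichetti et al. (2026) for a single logit, and Bhattamishra et al. (2026) and Kim and Kim (2026) for attention with a given number of heads and exact queries. Our glimpse model is patterned on recurrent hard attention (Mnih et al., 2014).

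Several tools come from approximation theory and query complexity. Our first polynomial uses the product-of-Chebyshev construction for small-error approximation (Buhrman et al., 1999; Sherstov, 2020). The quantity $\sqrt{hK}$ also appears in the quantum simulation of decision trees with few unexpected answers (Lin and Lin, 2016). Our second polynomial uses a Möbius map, as does the analysis of population recovery by Moitra and Saks (2013).

The lower bound uses the dual polynomial for OR (Špalek, 2008; Bun and Thaler, 2015). One of our two ways of hiding it follows the pattern matrix method (Sherstov, 2011), which also gives lower bounds for correlational statistical queries (Gollakota et al., 2020). Such bounds can fail under richer observations (Diakonikolas et al., 2025), so we arrange the cancellation in the entire law of the observed decision.

The new results here are one extrapolation formula for all sequential rules with $h$ glimpses, and a matching lower bound for the clustering objective against adaptive experiments of unrestricted size. We know of no earlier bounds of either kind.

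## 3 Problem Formulation and Solution Methodology

Let $\mathbb B$ be the unit ball of $\mathbb R^d$. The planner knows the points $x_i\in\mathbb B$ and the probability weights $\rho(i)$. The benchmark is $D^*=\inf_{Y\in\mathbb B^K}D(Y)$. Throughout, $K\ge2$, $1\le h\le K$ and $\Lambda\ge1$.

For entity $i$ and prescription $j$, the *view* of center $l$ is

$$
v_l=\big(\|x_i-y_l\|^2,\ \|y_j-y_l\|^2\big).
$$

**Definition.** An *$(h,\Lambda)$-rule* draws an initial state $\sigma$, in a standard Borel space, from a law that does not depend on $Y$. It then repeats two steps $h$ times.

1. It inspects a center $l$, drawn with probability proportional to
$$
w_l(\sigma)\exp\big\{-\gamma(\sigma)\|x_i-y_l\|^2-\zeta(\sigma)\|y_j-y_l\|^2\big\}. \tag{1}
$$
Here $w(\sigma)$ is any probability vector and $\gamma(\sigma),\zeta(\sigma)\in[0,\Lambda]$.
2. It draws a new state from a kernel $V(\cdot|\sigma,l,v_l)$. This kernel is $\Lambda$-Lipschitz in $v_l$, from the maximum norm to total variation.

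The cluster joined is a function of the final state. An *$(h,\Lambda)$-autonomy* assigns such a rule to every pair $(i,j)$. Different pairs may have unrelated rules, and the planner knows only $h$ and $\Lambda$. We call $\Lambda$ the *sharpness*.

The simulation model of Srivastava et al. is a one-glimpse rule. The vector $w$ is concentrated on $j$ with probability $1-\kappa$ and is otherwise uniform off $j$, and the entity joins the center it inspects. Other examples are mixed logits with these distance terms, handovers from the inspected center to another, and repeated attempts after refusals. With $h=K$, a rule can store a randomly rounded copy of every view. As $\Lambda$ grows, this approximates any continuous dependence on the views over a bounded region.

In a *trial*, the planner chooses $i$, $j$ and a layout anywhere in $(\mathbb R^d)^K$, and observes a fresh draw from $p(\cdot|j,i;Y)$. Let $n^*$ be the smallest trial budget with which some learner returns $\widehat Y$ satisfying $D(\widehat Y)\le D^*+\varepsilon$ with probability at least $2/3$, for every dataset and every $(h,\Lambda)$-autonomy.

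Our method uses *probe layouts*. Fix $(i,j)$ and put center $j$ at an *anchor* $x_i+\alpha e_1$, with $0\le\alpha\le2$. Give each other center a *site* within distance $2$ of $x_i$. For a set $A$ of these other centers, let $F(A)\in\mathbb R^K$ be the law of the decision when the centers in $A$ occupy their sites and the rest are *parked* at $x_i+6e_1$. Let $\overline F_a$ be the average of $F(A)$ over sets of size $a$. The law under the full layout is $\overline F_{K-1}$.

**Theorem 1 (Extrapolation from Small Layouts).** *There is an absolute constant $C$ with the following property. Let $0<\eta<1/2$ and $u=h+\lceil\log(1/\eta)\rceil$. There are an integer $1\le r\le K-1$ and real numbers $c_0,\dots,c_r$, depending only on $K,h,\Lambda,\eta$, such that*

$$
r\le C\min\big\{\sqrt{Ku},\ e^{73\Lambda}u\big\},\qquad \sum_{a=0}^r|c_a|\le K^{Cr},
$$

*and, for every $(h,\Lambda)$-rule, anchor and choice of sites,*

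$$
\Big\|\overline F_{K-1}-\sum_{a=0}^r c_a\overline F_a\Big\|_1\le\eta. \tag{2}
$$

**Proof:** See Appendix A.

A rule depends on the layout only through the views, and every view can be reproduced in a plane. A planar grid of sites therefore serves in every dimension. This gives the following procedure, whose grids and sample sizes are specified in Appendix B.

> **Algorithm 1: Clustering under hidden, center-dependent autonomy**
>
> **Input:** $\{x_i\}$, $\rho$, $K$, $h$, $\Lambda$, $\varepsilon$. **Output:** centers $\widehat Y$.
>
> 1. Take $r$ and $\{c_a\}$ from Theorem 1 with $\eta=\varepsilon/64$. Sample entities from $\rho$.
> 2. For each sampled entity and each prescription, run repeated trials on every grid probe layout with $|A|\le r$.
> 3. For each $Y$ in a net of $\mathbb B^K$, round its views to the grid and estimate $p(\cdot|j,i;Y)$ by the linear combination in (2).
> 4. Return the layout in the net with the least estimated distortion.

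**Theorem 2 (Global Optimality without a Model).** *Let $0<\varepsilon<1$. For every dataset in $\mathbb B$ and every $(h,\Lambda)$-autonomy, Algorithm 1 returns $\widehat Y\in\mathbb B^K$ with $D(\widehat Y)\le D^*+\varepsilon$ with probability at least $9/10$. It uses at most*

$$
d\log(2d)\,(K\Lambda/\varepsilon)^{O(r)}
$$

*trials, with $r$ as in step 1. All trials are chosen in advance. Each places the centers in the ball of radius $7$, with all but at most $r+1$ of them at one point.*

**Proof:** See Appendix B.

**Remark.** The bound does not depend on $N$ because the output consists of the centers. Once they are fixed, an $\varepsilon$-optimal prescription for a given entity can be found with $O(K\varepsilon^{-2}\log K)$ further trials, by trying each prescription. Step 4 is an exhaustive search. We make no claim of computational efficiency, and (P1) contains $K$-means even when $p$ is known.

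## 4 Limits of Reinforcement-Based Methods for Autonomy-Aware Clustering

Algorithm 1 never reacts to its observations. A reinforcement-based method can move all the centers at once and concentrate on promising layouts. It also has no need to predict behavior under poor layouts. The next theorem limits what these freedoms can achieve.

**Theorem 3 (Cost of Adaptive Learning).** *For every $C_0\ge1$ there are positive constants $c,K_0,\Lambda_0$ with the following property. Let $K\ge K_0$, $1\le h\le K$, $\Lambda\ge\Lambda_0$, $d\ge1$ and $0<\kappa\le1$. Take two equally weighted entities at $-e_1$ and $e_1$.*

*Suppose that an adaptive, randomized learner uses at most $n$ trials and achieves*

$$
D(\widehat Y)\le C_0D^*+\kappa/4 \tag{3}
$$

*with probability at least $2/3$, for every $(h,\Lambda)$-autonomy in which each prescription is followed with probability at least $1-\kappa$ under every layout. Then:*

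*(i) If $\Lambda\ge K$, then $\log n\ge c\sqrt{hK}\log K$.*

*(ii) With $M=\min\{e^{4\Lambda},K/h\}$, we have $\log n\ge c\,h\sqrt M\,\log\dfrac{2K}{hM}$.*

*(iii) If $\Lambda\ge\log K$, then, however large $n$ is, the learner cannot restrict its trials to layouts in which all but fewer than $c\sqrt{hK}$ centers coincide.*

**Proof:** See Appendix C.

In the hard instance, the first entity occasionally defects to a center that the second entity needs. A hidden layout makes these defections rare. For any layout chosen without knowledge of the hidden one, the defection probability is very likely to be almost exactly $\kappa/2$. The learner therefore receives almost no guidance.

**Remark.** This is a worst-case statement about the class. The hard rule need not join the center it inspects. Theorem 3 therefore does not apply to the subclass of mixed logits, or to the four-parameter family simulated by Srivastava et al. Theorem 2 covers both.

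## 5 The Resulting Rates

Taking $C_0=\kappa=1$ in Theorem 3 and comparing with Theorem 2 gives the following.

**Corollary 4 (Trial Complexity).** *Fix $0<\varepsilon\le1/4$ and $b\ge1$, and suppose $d,\Lambda\le K^b$. For large $K$, with constants depending only on $\varepsilon$ and $b$:*

| Regime | Number of trials |
|---|---|
| $\Lambda\ge K$, any $1\le h\le K$ | $n^*=K^{\Theta(\sqrt{hK})}$ |
| $\Lambda\ge\log K$, any $1\le h\le K$ | $e^{\Omega(\sqrt{hK})}\le n^*\le K^{O(\sqrt{hK})}$ |
| $h$ and $\Lambda\ge\Lambda_0$ fixed, $K\to\infty$ | $K^{\Omega(he^{2\Lambda})}\le n^*\le K^{O(he^{73\Lambda})}$ |

The theorems also address transfer from small instances to large ones, which was one motivation for the attention network of Srivastava et al. At fixed $\varepsilon\le1/4$ and $\Lambda\ge\log K$, experiments with $\Theta(\sqrt{hK})$ unparked centers are necessary and sufficient for placing all $K$ centers. This threshold has no logarithmic gap.

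## Reproducibility Statement

The results are theoretical and use no data or code. The assumptions appear in Section 3 and in the theorem statements. The appendices contain complete proofs.

## References

- S. Bhattamishra, K. Shah, M. Hahn, V. Kanade. Provably learning attention with queries. arXiv:2601.16873, 2026.
- H. Buhrman, R. Cleve, R. de Wolf, C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.
- M. Bun, J. Thaler. Dual lower bounds for approximate degree and Markov–Bernstein inequalities. *Information and Computation*, 2015.
- F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, A. Tomkins. Tight bounds for learning RUMs from small slates. *NeurIPS*, 2024.
- F. Chierichetti, M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani, A. Tomkins. Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423, 2026.
- I. Diakonikolas, D. Kane, L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244, 2025.
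- N. Farvardin. A study of vector quantization for noisy channels. *IEEE Trans. Information Theory*, 1990.
- A. Gollakota, S. Karmalkar, A. Klivans. The polynomial method is universal for distribution-free correlational SQ learning. Preprint, 2020.
- M. Jagadeesan, T. Zrnic, C. Mendler-Dünner. Regret minimization with performative feedback. *ICML*, 2022.
- S. Kim, I. Kim. Provably learning multi-head attention with queries. arXiv:2608.03294, 2026.
- C. Y.-Y. Lin, H.-H. Lin. Upper bounds on quantum query complexity inspired by the Elitzur–Vaidman bomb tester. *Theory of Computing*, 2016.
- N. Linial, N. Nisan. Approximate inclusion–exclusion. *Combinatorica*, 1990.
- D. Miller, K. Rose. Combined source-channel vector quantization using deterministic annealing. *IEEE Trans. Communications*, 1994.
- V. Mnih, N. Heess, A. Graves, K. Kavukcuoglu. Recurrent models of visual attention. *NeurIPS*, 2014.
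- A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.
- J. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. *ICML*, 2020.
- A. Sherstov. The pattern matrix method. *SIAM J. Computing*, 2011.
- A. Sherstov. Algorithmic polynomials. *SIAM J. Computing*, 2020.
- R. Špalek. A dual polynomial for OR. Preprint, 2008.
- A. Srivastava, S. Basiri, S. Salapaka. Autonomy-aware clustering: When local decisions supersede global prescriptions. arXiv:2509.25775, 2025.

## A Extrapolation Proof

### A.1 Reduction to a univariate polynomial

Put $K'=K-1$. For a set $S$ of centers other than $j$, let $\chi_S(A)=\mathbf 1\{A\cap S=\emptyset\}$. These functions are the monomials in the variables $\mathbf 1\{l\notin A\}$, so there is a unique expansion

$$
F=\sum_S b_S\chi_S,\qquad b_S\in\mathbb R^K.
$$

Evaluating it at the full set gives $\overline F_{K'}=b_\emptyset$.

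The average of $\chi_S$ over sets of size $a$ is $\varphi_a(|S|)$, where

$$
\varphi_a(t)=\binom{K'-t}{a}\Big/\binom{K'}{a}
$$

is a polynomial of degree exactly $a$. Any polynomial $q$ of degree at most $r\le K'$ can therefore be written as $q=\sum_{a\le r}c_a\varphi_a$. If $q(0)=1$, then

$$
\Big\|\overline F_{K'}-\sum_{a\le r}c_a\overline F_a\Big\|_1\le\sum_{S\ne\emptyset}\|b_S\|_1\,\big|q(|S|)\big|. \tag{4}
$$

The choice $q=\varphi_{K'}$ makes the right side zero. We use it whenever the value of $r$ proposed below is at least $K'$.

### A.2 The expansion of a rule

**Lemma 5.** *Let $R=e^{72\Lambda}$ and $\lambda=1+1/(2R)$. For every $(h,\Lambda)$-rule and every $t$,*

$$
\sum_{|S|=t}\|b_S\|_1\le\big(2e(1+t/h)\big)^h, \tag{5}
$$

*and*

$$
\sum_S\lambda^{|S|}\|b_S\|_1\le(8R)^h. \tag{6}
$$

**Proof.** The view of a site or anchor is coordinatewise at most $(4,16)$. The parked view is $(36,(6-\alpha)^2)$, whose second coordinate lies in $[16,36]$.

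Fix a state $\sigma$. Let $g_l$ be the exponential factor in (1) for center $l$ at its site or anchor, and let $g_\circ$ be the factor for a parked center. Then

$$
1/R\le g_\circ\le g_l\le1.
$$

Draw independent exponential variables $\tau_l$ with rates $w_l(\sigma)$, taking $\tau_l=\infty$ for rate zero. Give each center the time $\tau_l/g_\circ$ if it is parked, and $\tau_l/g_l$ otherwise. The center with the least time has law (1). Finite ties between different centers have probability zero.

Let $l_0$ be the winner when $A=\emptyset$, and let $\tau^\circ$ be its time. List the centers $l\ne j$ with $\tau_l/g_l\le\tau^\circ$ as $l_1,\dots,l_X$, in increasing order of $\tau_l/g_l$. The list does not depend on $A$, and it contains $l_0$ unless $l_0=j$. Hence:

- If $A$ meets the list, the rule inspects the first listed center in $A$, at its site.
- Otherwise it inspects $l_0$, in the position that $l_0$ has when $A=\emptyset$.

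*Proof of (5).* Simulate a glimpse by asking whether $l_1,l_2,\dots$ belong to $A$, stopping at the first member of $A$. Remember all answers and never repeat a question. Once all random variables are fixed, the whole rule is a decision tree with at most $h$ positive answers on each path. The function $F$ is an average of such trees, with unit coordinate vectors at the leaves.

A leaf with positive answers $P$ and negative answers $Z$ has indicator

$$
\chi_Z\prod_{l\in P}(1-\chi_{\{l\}}).
$$

This expands into at most $2^h$ terms $\pm\chi_S$, all with $S\supseteq Z$. Only leaves with $|Z|\le t$ contribute to (5).

Pad the answer sequence of each such leaf with negative answers to length $t+h$. Distinct leaves give distinct padded sequences, because neither original sequence is a prefix of the other. There are thus at most $\sum_{a\le h}\binom{t+h}{a}\le(e(t+h)/h)^h$ such leaves. Averaging over trees proves (5).

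*Proof of (6).* Let $\tau=\min_l\tau_l$, which is exponential with rate $1$. Every listed center has $\tau_l\le\tau^\circ\le R\tau$.

Condition on $\tau$ and on the index attaining it. Each other $\tau_l$ lies in $(\tau,R\tau]$ independently, with probability $1-e^{-w_l(R-1)\tau}$. The number that do is stochastically dominated by a Poisson variable of mean $(R-1)\tau$. Averaging this Poisson law over $\tau$ gives a geometric law, so

$$
\Pr(X\ge t)\le(1-1/R)^{t-1}\qquad(t\ge1).
$$

Put $S_t=\{l_1,\dots,l_t\}$, with $S_0=\emptyset$. Let $V_t$ be the law of the next state after inspecting $l_t$ in the position described above. The transition kernel of one glimpse is

$$
\mathbb E\Big[\sum_{t=1}^X\big(\chi_{S_{t-1}}(A)-\chi_{S_t}(A)\big)V_t+\chi_{S_X}(A)V_0\Big].
$$

Write it as $\sum_S\chi_S(A)B_S(\sigma,\cdot)$ with signed kernels $B_S$. Since $\lambda(1-1/R)\le1-1/(2R)$, every state satisfies

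$$
\sum_S\lambda^{|S|}\|B_S(\sigma,\cdot)\|_1\le2\,\mathbb E\sum_{t=0}^X\lambda^t\le2(1+2R\lambda)\le8R.
$$

We have $\chi_S\chi_{S'}=\chi_{S\cup S'}$ and $\lambda^{|S\cup S'|}\le\lambda^{|S|}\lambda^{|S'|}$. These bounds therefore multiply when the $h$ kernels are composed. Averaging over the initial state and applying the final decision map cannot increase the norms. ∎

### A.3 Case A: Arbitrary sharpness

Suppose $r=\lfloor15\sqrt{K'u}\rfloor<K'$, so that $u<K'$. Let $T_k$ denote the Chebyshev polynomial of degree $k$.

For $1\le s\le u$, put $k_s=\lceil\sqrt{K'/s}\rceil$ and

$$
p_s(t)=T_{k_s}\Big(1-\frac ts\Big(1-\cos\frac{\pi}{2k_s}\Big)\Big).
$$

Then $p_s(0)=1$ and $p_s(s)=0$. Also $|p_s|\le1$ on $[0,K']$, because $1-\cos(\pi/(2k_s))\le2s/K'$.

Put $k=\lceil4\sqrt{K'/u}\rceil$ and

$$
p_0(t)=\frac{1-T_k(1-2t/K')}{2k^2t/K'}.
$$

This is a polynomial of degree $k-1$. It has $p_0(0)=1$, since $T_k'(1)=k^2$. On $(0,K']$ it satisfies $0\le p_0(t)\le u/(16t)$.

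Take $q=p_0^{3u}\prod_{s=1}^up_s$. Its degree is at most $12\sqrt{K'u}+2\sqrt{K'u}+u$, and hence at most $r$. It equals $1$ at zero and vanishes at $1,\dots,u$.

The right side of (5) increases with $h$. Since $h\le u$, it is at most $(4et/u)^u$ for $t>u$. The error (4) is therefore at most

$$
\sum_{t>u}\Big(\frac{4et}{u}\Big)^u\Big(\frac{u}{16t}\Big)^{3u}
\le\Big(\frac e{1024}\Big)^u\sum_{t>u}\frac{u^2}{t^2}
\le u\Big(\frac e{1024}\Big)^u\le e^{-u}\le\eta.
$$

### A.4 Case B: Bounded sharpness

Put

$$
r=\big\lceil3R\big((h+1)\log(8R)+\log(1/\eta)\big)\big\rceil=O(e^{73\Lambda}u),
$$

and suppose $r<K'$. Define

$$
\psi(z)=\frac{1-z}{1-z/\lambda^2},\qquad q(t)=\sum_{a=0}^r[z^a]\,\psi(z)^t,
$$

where $[z^a]$ extracts a Taylor coefficient at zero. Since $\psi(0)=1$, the expansion $\psi^t=\sum_k\binom tk(\psi-1)^k$ shows that $q$ is a polynomial of degree at most $r$ with $q(0)=1$.

The function $\psi$ is analytic for $|z|<\lambda^2$ and has modulus $\lambda$ on $|z|=\lambda$. For an integer $t\ge1$, Cauchy's estimate gives $|[z^a]\psi^t|\le\lambda^{t-a}$. The full Taylor series sums to $\psi(1)^t=0$ at $z=1$, so

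$$
|q(t)|\le\sum_{a>r}\lambda^{t-a}=2R\lambda^{t-r}.
$$

By (6) and $\log\lambda\ge1/(3R)$, the error (4) is at most $2R(8R)^h\lambda^{-r}\le\eta$.

### A.5 Size of the coefficients

Use whichever construction gives the smallest $r$. In every case, $|q(t)|\le2^t$ for $t=0,\dots,r$. The $a$-th forward difference of $q$ at zero is then at most $3^a$ in absolute value. Newton's formula gives $|q(t)|\le(3K)^r$ for $t=0,\dots,K'$.

The coefficient $c_a$ equals $\binom{K'}a$ times the $a$-th forward difference of $t\mapsto q(K'-t)$ at zero. Hence $\sum_a|c_a|\le(r+1)(6K^2)^r\le K^{Cr}$. This proves Theorem 1. ∎

## B Analysis of Algorithm 1

**Continuity.** Suppose every view changes by at most $\delta$ in the maximum norm. Each exponent in (1) changes by at most $2\Lambda\delta$. Each inspection probability is then at least $e^{-4\Lambda\delta}$ times its old value, so the inspection law changes by at most $4\Lambda\delta$ in total variation. The state update contributes at most $\Lambda\delta$. Coupling the $h$ glimpses gives

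$$
\mathrm{TV}(p,p')\le5h\Lambda\delta. \tag{7}
$$

**The net and the sample.** Each entity's term in (P1), before weighting, lies in $[0,4]$ for $Y\in\mathbb B^K$. Moving every center by at most $t$ within $\mathbb B$ changes views by at most $8t$ and costs by at most $4t$. By (7), the entity's term changes by at most $164h\Lambda t$.

Take $t=\varepsilon/(328h\Lambda)$, and let $\mathcal N\subset\mathbb B^K$ be a product of $t$-nets, of size at most $(3/t)^{Kd}$. Then

$$
\min_{Y\in\mathcal N}D(Y)\le D^*+\varepsilon/2.
$$

Put $\Gamma=K\Lambda/\varepsilon$ and sample $N_0=O(Kd\,\varepsilon^{-2}\log\Gamma)$ entities independently from $\rho$. By Hoeffding's inequality and a union bound, with probability at least $19/20$ their average distortion is within $\varepsilon/16$ of $D$ throughout $\mathcal N$.

**The grid.** Let $\eta=\varepsilon/64$ and $s=1/\lceil240h\Lambda/\eta\rceil$. Let $E$ be the span of the first $\min\{d,2\}$ coordinate vectors. Use anchors with $\alpha\in\{0,s,\dots,2\}$. Use sites $x_i+z$, where $z\in E$ has coordinates in $s\mathbb Z$ and $\|z\|\le2$.

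Fix $i,j$ and $Y\in\mathbb B^K$, and put $\alpha'=\|y_j-x_i\|$. For each $l\ne j$, choose $z_l\in E$ with

$$
\|z_l\|=\|y_l-x_i\|,\qquad\|z_l-\alpha'e_1\|=\|y_l-y_j\|.
$$

This is possible because the triangle $x_i,y_j,y_l$ has a congruent copy in $E$.

Round $\alpha'$ and the coordinates of each $z_l$ toward zero. The result is a grid anchor together with grid sites. The distances in the views change by at most $3s$ and stay at most $4$, so the views change by at most $24s$. By (7), the decision law under the rounded full layout is within $\eta$ of $p(\cdot|j,i;Y)$ in $\ell_1$.

**The trials.** For each $(i,j)$ there are $\Gamma^{O(r)}$ grid probe layouts with $|A|\le r$. Repeat each one $\Gamma^{O(r)}\log(2d)$ times. By Hoeffding's inequality and a union bound, with probability at least $19/20$ all their decision laws, for all sampled entities and prescriptions, are estimated within $\eta/\sum_a|c_a|$ in $\ell_1$. The total number of trials is $d\log(2d)\,\Gamma^{O(r)}$.

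**The error.** Rounding, extrapolation and estimation each contribute at most $\eta$ in $\ell_1$. Every estimated prescription cost is thus within $12\eta=3\varepsilon/16$ of its true value, and so is the minimum over prescriptions.

Including the error from sampling entities, the estimated distortion is within $\varepsilon/4$ of $D$ throughout $\mathcal N$. Its minimizer satisfies $D(\widehat Y)\le D^*+\varepsilon$. The remaining assertions of Theorem 2 follow from the definition of a probe layout. ∎

## C Lower Bound Proof

Put $\eta=1/(10C_0)$, $x_1=-e_1$ and $x_2=e_1$. Constants in this appendix depend only on $C_0$.

### C.1 Reduction to a hidden layout

We will construct a random parameter $\theta$ and functions $H_\theta(Y)\in[-1,1]$. Entity 1 is diverted to center 2 with probability $\kappa(1-H_\theta(Y))/2$, and otherwise complies. Entity 2 is diverted to center 2 with probability $\kappa$, and otherwise complies.

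**Lemma 6.** *Suppose that:*

*(a) for every $\theta$, some $Y_\theta\in\mathbb B^K$ has $y_1=x_1$, $y_2=x_2$ and $H_\theta(Y_\theta)\ge1-\eta$;*

*(b) for every fixed layout $Y$, $\mathbb E_\theta|H_\theta(Y)|\le\xi$, where $0<\xi\le1/12$.*

*Then a learner that achieves (3) with probability at least $2/3$ for every $\theta$ has $n\ge1/\xi$. No such learner exists if it uses only trial layouts at which $H_\theta$ vanishes for all $\theta$.*

**Proof.** At $Y_\theta$, prescribe center 1 to entity 1 and center 2 to entity 2. This shows that $D^*\le\kappa\eta$, so the right side of (3) is at most $0.35\kappa$. If $H_\theta(Y)\le1/2$, then, whatever the prescriptions,

$$
D(Y)\ge\frac\kappa2\Big(\frac14\|x_1-y_2\|^2+\|x_2-y_2\|^2\Big)\ge0.4\kappa.
$$

Success therefore requires $H_\theta(\widehat Y)>1/2$.

Run the learner also on the reference instance $H\equiv0$. Use the same internal randomness, and the same uniform variable to generate each decision. The reference layouts $Y^{(1)},\dots,Y^{(n)}$ and the reference output are independent of $\theta$.

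The probability that the two runs first differ at trial $t$ is at most $\mathbb E|H_\theta(Y^{(t)})|/2\le\xi/2$. By Markov's inequality, the reference output has $H_\theta>1/2$ with probability at most $2\xi$. The average success probability is thus at most $(n/2+2)\xi$, which gives $n\ge4/(3\xi)-4\ge1/\xi$.

If $H_\theta$ vanishes on all trial layouts, the runs never differ, and the success probability is at most $2\xi$. ∎

### C.2 Two auxiliary constructions

The first is the dual polynomial for OR (Špalek, 2008; Bun and Thaler, 2015). We include a proof of the form that we need.

**Lemma 7.** *Let $0<\delta<1/2$, $c_\delta=\lceil7/\delta\rceil$, $m\ge c_\delta$ and $r=1+\lfloor\sqrt{m/c_\delta}\rfloor$. There are probability laws $\mu_+,\mu_-$ on $\{0,1\}^m$ that agree on all polynomials of degree less than $r$ and satisfy $\mu_+(0)\ge1-\delta$ and $\mu_-(0)=0$.*

**Proof.** Put $\nu=r-1$ and $Z=\{0,1\}\cup\{c_\delta a^2:1\le a\le\nu\}$. For $t\in Z$, let

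$$
\omega(t)=\prod_{s\in Z\setminus\{t\}}(t-s)^{-1}.
$$

These are the weights of a divided difference on $r+1$ nodes, so they annihilate polynomials of degree less than $r$. In particular, their positive and negative parts have equal mass.

The numbers $\omega(0)$ and $\omega(1)$ have opposite signs, and

$$
\frac{|\omega(c_\delta a^2)|}{|\omega(0)|}
=\frac{2(\nu!)^2}{(c_\delta a^2-1)(\nu-a)!(\nu+a)!}\le\frac4{c_\delta a^2}.
$$

These ratios sum to at most $\delta$. Normalize the two sign parts to probability laws. The one containing $0$ gives it mass at least $1-\delta$, and the other gives it none.

Define $\mu_+$ and $\mu_-$ by drawing $t$ from these respective laws and then drawing a uniform string of Hamming weight $t$. The average of a polynomial over strings of weight $t$ is a polynomial in $t$ of no larger degree. The required expectations therefore agree. ∎

The second construction combines many glimpses without weakening the signal at the hidden layout.

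**Lemma 8.** *There is $\delta\in(0,1/30)$, depending only on $\eta$, with the following property. For every $g\ge1$, some $P:\{-1,1\}^g\to[-1,1]$ has no Fourier terms of degree less than $g/10$, and satisfies $\mathbb EP(s)\ge1-\eta$ whenever $s_1,\dots,s_g$ are independent with means at least $1-3\delta$.*

**Proof.** Choose an integer $g_0\ge1$ with $2^{-0.06g_0}\le\eta/4$, and put $\delta=\eta/(30g_0)$. For $g\le g_0$, take $P(s)=\prod_ts_t$.

For $g>g_0$, let $U$ indicate that at most $g/10$ coordinates equal $-1$. Let $U_{\rm low}$ be its Fourier part of degree less than $g/10$. Since $\sum_{a\le g/10}\binom ga\le2^{0.47g}$, this part has at most $2^{0.47g}$ terms, each with a coefficient of absolute value at most $2^{-0.53g}$. Thus $\|U_{\rm low}\|_\infty\le\eta/4$.

Take $P=(U-U_{\rm low})/(1+\eta/4)$. Markov's inequality gives $\mathbb EU\ge1-15\delta$, so $\mathbb EP\ge1-15\delta-\eta/2\ge1-\eta$. ∎

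Fix this $\delta$ for the rest of the proof.

### C.3 One glimpse

Take a group of centers, excluding centers 1 and 2, and divide it into $m$ blocks. Let $r$ and $\mu_\pm$ be as in Lemma 7.

Entity 1 draws a uniform sign $\iota\in\{-1,1\}$ and a string $z\sim\mu_\iota$. Independently for each block $b$, it then draws a center $l_b$ in that block and a weight $W_b>0$. Their law depends on $z_b$ and $\theta$, and is specified below.

The entity makes a glimpse with $\gamma=\Lambda$ and $\zeta=0$. The weights are proportional to $1$ on center 1, to $W_b$ on $l_b$, and to zero elsewhere. It records $s=\iota$ if it inspects center 1, and $s=-\iota$ otherwise. Hence

$$
G_\theta(Y):=\mathbb Es=\Pr(\text{inspect }1\mid\iota=1)-\Pr(\text{inspect }1\mid\iota=-1).
$$

The odds of $l_b$ against center 1 are

$$
O_b=W_b\exp\big\{-\Lambda(\|x_1-y_{l_b}\|^2-\|x_1-y_1\|^2)\big\}.
$$

Given these odds, center 1 is inspected with probability $(1+\sum_bO_b)^{-1}$. In both cases below, the hidden layout will satisfy

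$$
O_b\le\delta/m\ \text{ if }z_b=0,\qquad O_b\ge1/\delta\ \text{ if }z_b=1. \tag{8}
$$

By Lemma 7, this implies

$$
G_\theta(Y_\theta)\ge\frac{1-\delta}{1+\delta}-\delta\ge1-3\delta. \tag{9}
$$

Now fix an arbitrary layout $Y$. For $\tau>0$, define $f_b$ and $\Delta_b$ by

$$
\mathbb E\big[e^{-\tau O_b}\mid z_b\big]=f_b+(-1)^{z_b}\Delta_b,
$$

where $\theta$ is held fixed. Then $f_b\ge0$ and $f_b+|\Delta_b|\le1$. Using $(1+x)^{-1}=\int_0^\infty e^{-\tau(1+x)}d\tau$ and expanding the product over blocks gives

$$
G_\theta(Y)=\int_0^\infty e^{-\tau}J(\tau)\,d\tau,\qquad
J=\sum_{|I|\ge r}\phi_I\prod_{b\in I}\Delta_b\prod_{b\notin I}f_b. \tag{10}
$$

Here $I$ ranges over sets of blocks, and

$$
\phi_I=\sum_z\big(\mu_+(z)-\mu_-(z)\big)(-1)^{\sum_{b\in I}z_b}.
$$

Thus $|\phi_I|\le2$, and Lemma 7 removes all terms with $|I|<r$.

#### Case A: Hidden distances

Assume $\Lambda\ge K$. Each block consists of one center and has an independent parameter $\theta_b$, uniform on $[0,4]$. Set

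$$
W_b=e^{\Lambda\theta_b}\,\delta/m\ \text{ if }z_b=0,\qquad
W_b=e^{\Lambda\theta_b}/\delta\ \text{ if }z_b=1.
$$

The hidden layout puts this center on the segment $[x_1,x_2]$, at squared distance $\theta_b$ from $x_1$. Since $y_1=x_1$, (8) holds.

For fixed $Y$ and $\tau$, there is a number $a>0$, independent of $\theta$, such that

$$
2\Delta_b=\exp\big(-ae^{\Lambda\theta_b}\big)-\exp\big(-a(m/\delta^2)e^{\Lambda\theta_b}\big).
$$

This is nonnegative. By Frullani's formula, its integral over all real $\theta_b$ is $\Lambda^{-1}\log(m/\delta^2)$. Therefore

$$
\mathbb E_\theta|\Delta_b|\le\beta:=\frac{\log(m/\delta^2)}{8\Lambda}.
$$

Every set $I$ in (10) contains a set $I_0$ of size $r$. Summing first over the supersets of $I_0$ gives

$$
|J|\le2\sum_{|I_0|=r}\prod_{b\in I_0}|\Delta_b|\prod_{b\notin I_0}(f_b+|\Delta_b|)
\le2\sum_{|I_0|=r}\prod_{b\in I_0}|\Delta_b|.
$$

By independence, $\mathbb E_\theta|J|\le2(em\beta/r)^r$. Since $r\ge\sqrt{m/c_\delta}$ and $m\le K\le\Lambda$, we have $em\beta/r\le K^{-1/3}$ once $K_0$ is large enough. Hence

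$$
\mathbb E_\theta|G_\theta(Y)|\le2K^{-r/3}. \tag{11}
$$

#### Case B: Hidden labels

Assume $m\le\delta^2e^{4\Lambda}$. Each block has an even number $B$ of centers, arranged in pairs. The parameter $\theta$ labels the members of each pair by $0$ and $1$, uniformly and independently across pairs.

To draw $l_b$, choose a uniform pair in block $b$ and take its member labeled $z_b$. Set $W_b=1/\delta$. The hidden layout puts the members labeled $1$ at $x_1$ and those labeled $0$ at $x_2$. Then (8) holds.

Fix $Y$ and $\tau$. Let $a_l\in[0,1]$ be the value of $e^{-\tau O_b}$ when $l_b=l$, which does not depend on $\theta$. Then

$$
f_b=\frac1B\sum_{l\text{ in block }b}a_l,\qquad
\Delta_b=\frac1B\sum_{\text{pairs }\{l,l'\}\text{ in block }b}\pm(a_l-a_{l'}),
$$

with independent uniform signs. So $f_b$ does not depend on $\theta$, and the $\Delta_b$ are independent with mean zero.

Since $(a_l-a_{l'})^2\le(1-a_l)+(1-a_{l'})$, we have $\mathbb E_\theta\Delta_b^2\le(1-f_b)/B$. The terms of (10) are orthogonal, so

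$$
\mathbb E_\theta J^2\le4\sum_{|I|\ge r}\prod_{b\in I}\mathbb E_\theta\Delta_b^2\prod_{b\notin I}f_b^2
\le4B^{-r}\prod_b\big(f_b^2+B\,\mathbb E_\theta\Delta_b^2\big)\le4B^{-r}.
$$

Hence

$$
\mathbb E_\theta|G_\theta(Y)|\le2B^{-r/2}\le2B^{-r/3}. \tag{12}
$$

### C.4 Combining the glimpses

Use $g\le h$ disjoint groups with independent hidden parameters. Entity 1 makes one independent glimpse for each group and records $s_1,\dots,s_g$. It is then diverted to center 2 with probability $\kappa(1-P(s))/2$, where $P$ comes from Lemma 8.

This is an $(h,\Lambda)$-rule. All auxiliary randomness can be stored in the initial state, the state updates do not use the views, and any remaining glimpses are ignored.

Let $G_{\theta,t}$ be the mean of $s_t$. Independence of the glimpses gives

$$
H_\theta(Y)=\mathbb EP(s)=\sum_{|I|\ge g/10}\widehat P(I)\prod_{t\in I}G_{\theta,t}(Y). \tag{13}
$$

Place every group in its hidden layout, and put unused centers at the origin. By (9) and Lemma 8, condition (a) of Lemma 6 holds.

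Let $Q=K$ in Case A and $Q=B$ in Case B. Put $m_0=500^2c_\delta$ and require $m\ge m_0$, so that $r\ge500$. The bounds (11) and (12) are then at most $Q^{-r/4}$. Since $|\widehat P(I)|\le1$ and the groups have independent parameters,

$$
\mathbb E_\theta|H_\theta(Y)|\le2^gQ^{-gr/40}\le Q^{-gr/80}\le1/12.
$$

Lemma 6 now gives

$$
\log n\ge\frac{gr}{80}\log Q\ge\frac{g\sqrt m}{80\sqrt{c_\delta}}\log Q. \tag{14}
$$

### C.5 Choice of parameters

Take $K_0\ge4m_0$, large enough also for (11). Choose $\Lambda_0$ with $\delta^2e^{4\Lambda_0}\ge m_0$. Set

$$
g=\min\big\{h,\lfloor K/(4m_0)\rfloor\big\}.
$$

Since $h\le K$, we have $h/(8m_0)\le g\le h$.

**Part (i).** Use Case A with $m=\lfloor K/(4g)\rfloor$. Then $m\ge\max\{m_0,K/(8g)\}$, and the groups use at most $K/4\le K-2$ centers. By (14), $\log n\ge c\sqrt{hK}\log K$.

**Part (ii).** Use Case B with

$$
m=\max\big\{m_0,\lfloor\delta^2M/4\rfloor\big\},\qquad B=2\lfloor K/(4gm)\rfloor.
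$$

These choices give $m\le\delta^2e^{4\Lambda}$ and $gm\le K/4$. Thus $B\ge2$, and the groups use at most $K/2\le K-2$ centers.

We also have $\delta^2M/8\le m\le m_0M$. It follows that $g\sqrt m=\Omega(h\sqrt M)$ and

$$
B\ge\max\Big\{2,\frac{K}{4m_0hM}\Big\},\qquad\text{so}\qquad\log B=\Omega\Big(\log\frac{2K}{hM}\Big).
$$

Substituting in (14) proves (ii).

**Part (iii).** If $\Lambda\ge\log K$, then $M=K/h$, and the instance of part (ii) has $gr=\Omega(\sqrt{hK})$.

Consider a layout in which all but fewer than $gr/10$ centers occupy one point. A block located entirely at that point has $\Delta_b=0$. By (10), a group can have $G_{\theta,t}(Y)\ne0$ only if at least $r$ of its centers are elsewhere. Fewer than $g/10$ groups have this property, so (13) gives $H_\theta(Y)=0$ for every $\theta$.

The last assertion of Lemma 6 proves (iii) and completes the proof of Theorem 3. ∎
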